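# Learning Irreducible Polynomial Boundaries from Instance-Dependent Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In instance-dependent Positive and Unlabeled (PU) learning, a positive example is labeled with an unknown probability $\eta(\mathbf x)$. This paper asks whether a non-linear classifier can be recovered in polynomial time without a model for $\eta$. We assume that the features have an unknown log-concave density on $\mathbb R^d$, that the true label is the sign of a polynomial $f$ of fixed degree $k\ge2$, and that $\eta\ge c>0$ is otherwise arbitrary. The decisive quantity is the relative distance $\kappa$ from $f$ to the reducible polynomials. If $\kappa>0$ and the sample is large enough, every normalized stationary point of a smoothed PU likelihood with non-negligible objective value is an accurate classifier. As a result, a Frank–Wolfe method reaches error $\epsilon$ in time polynomial in $d$, $1/\epsilon$, $1/c$ and $1/\kappa$ whenever the class prior is below a constant depending on $k$. For Gaussian features, any fixed prior below one is allowed. For $d\ge2$, a small random perturbation of $f$ makes $1/\kappa$ polynomial. To our knowledge, the best earlier running time for $k\ge2$ was $d^{\mathrm{poly}(1/\epsilon)}$, even for Gaussian features. We also prove that statistical query algorithms can dispense with neither irreducibility nor a bound on the prior.

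**Index Terms**—Instance-Dependent PU Learning, Labeling Bias, Polynomial Threshold Function, Stationary Points, Irreducibility.

## 1 Introduction

Positive and Unlabeled (PU) learning trains a binary classifier from data in which only some positive examples carry a label. Such data arise in medical records, text retrieval and ecology [2]. The labeled and unlabeled examples may be drawn separately, which is the case-control setting, or come from one sample, which is the single-training-set setting [3]. We work in the latter.

Let $\mathbf x\in\mathbb R^d$ be the features, $y\in\{0,1\}$ the class, and $s\in\{0,1\}$ the indicator of being labeled. In practice the labeling probability $\eta(\mathbf x)=P(s=1|y=1,\mathbf x)$ varies with $\mathbf x$, and the data reveal only the product $\eta(\mathbf x)P(y=1|\mathbf x)$. The Labeling Bias Estimation (LBE) method of Gong *et al.* [1] models both factors and maximizes the resulting non-concave likelihood. Its non-linear version usually performs best on their benchmarks. However, their uniqueness analysis covers only the linear version, and their generalization bounds concern the product of the two factors. They leave open whether likelihood ascent can recover a non-linear classifier.

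If $\eta$ is unrestricted, a noisy posterior cannot be separated from it. We therefore study noise-free classes, for which the positive region is identifiable and the remaining difficulty is computational. We take the decision boundary to be the zero set of a polynomial $f$ of fixed degree $k\ge2$, and the features to be log-concave. For an arbitrary $\eta\ge c$, we prove the following results.

1. **Stationary points.** Let $f$ be at relative distance $\kappa>0$ from the reducible polynomials. Consider the LBE likelihood for hard classifiers, with the labeling model frozen at a constant and the threshold smoothed. Given a polynomial-size sample, all its normalized approximate stationary points with non-negligible objective value are accurate (Theorem 7).
2. **Polynomial time.** Error $\epsilon$ is attainable with time and sample size polynomial in $d,1/\epsilon,1/c,1/\kappa$ if the class prior is below a constant depending on $k$. For Gaussian features any fixed prior below one suffices, with an exponent depending on it (Corollary 11). For $d\ge2$, randomly perturbed polynomials have polynomially bounded $1/\kappa$ (Theorem 12).
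3. **Necessity.** Reducible cubics with a small prior, and irreducible quadratics with a prior near one, are superpolynomially hard for statistical query algorithms. This holds even for Gaussian features and $\eta\in[1/2,1]$ (Theorem 13).

The contribution is theoretical. The algorithm is explicit, but we do not compute the exponents of the polynomial bounds, and we report no experiments.

## 2 Related Work

Earlier work falls into two groups, according to whether it models the labeling bias.

The first group fits a model. Bekker *et al.* [4] and Gong *et al.* [1] use EM. Furmańczyk *et al.* [5] identify the two factors up to exchange when both are linear logistic, and prove consistency of local maximizers. Other identifiable models impose structure on density ratios [6], [7]. Coudray *et al.* [8] give risk bounds when $\eta$ is known. These guarantees are statistical and do not show how to find a good solution efficiently.

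The second group treats missing labels as label noise. A known constant $\eta$ reduces to random classification noise, so polynomial classifiers can be learned by applying [9] to monomials. A varying $\eta$ is a one-sided form of Massart noise, closely related to reliable learning [10]. The distribution-free algorithm of [11] guarantees only an error near the noise bound. Arbitrarily small excess error is attainable for halfspaces under distributional assumptions [12], [13], [14]. For higher degrees, the available route is polynomial regression [15], [16], [17], at cost $d^{\mathrm{poly}(1/\epsilon)}$ under Gaussian features. The polynomial-time method of [18] has an error that depends on the fraction of corrupted labels, which is constant here.

Several of our ingredients come from earlier work. Rejecting as many unlabeled examples as possible while retaining the labeled ones, and starting from reliable negatives, are ideas of Liu *et al.* [19]. One-sided polynomial certificates appear in [14], [20]. Analyzing all stationary points of a smoothed loss follows [12], and the non-convex Frank–Wolfe argument is standard [21]. Our use of isoperimetry resembles expansion arguments for self-training [22]. Distance to reducibility, and reduction of irreducibility to few variables, are studied in computer algebra [23], [24]. The lower bound uses the moment-matching method of [25]. The new step is to show that irreducibility excludes spurious stationary points, with bounds polynomial in the dimension.

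## 3 The Proposed Method

We describe the data model (Section 3.1), the objective (Section 3.2) and its optimization (Section 3.3). Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$ on $\mathbb R^d$, and let $\|g\|=(\mathbb E\,g(\mathbf x)^2)^{1/2}$.

### 3.1 Data Model

The triplets $(\mathbf x_i,y_i,s_i)$, $i=1,\dots,n$, are i.i.d., and only $(\mathbf x_i,s_i)$ is observed. The following assumptions hold throughout.

- **(A1)** The features have an unknown log-concave density.
- **(A2)** $y=\mathbb 1\{f(\mathbf x)\ge0\}$ for some $f\in\mathcal P_k$ with $\|f\|=1$, where $k\ge2$.
- **(A3)** $P(s=1|y,\mathbf x)=y\,\eta(\mathbf x)$, where for some $c,\beta\in(0,1]$,
$$P(y=1,\ \eta(\mathbf x)<t)\le(t/c)^\beta\quad\text{for all }t>0.$$

Every measurable $\eta\ge c$ satisfies (A3) with $\beta=1$. Since log-concave laws have exponential tails, (A3) also covers fixed powers of a logistic function of an affine score of bounded norm. Both sampling strategies in [1] have this form.

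We write $\pi=P(y=1)$ and $\mathrm{err}(q)=P(\mathbb 1\{q(\mathbf x)\ge0\}\ne y)$.

**Definition 1.** *(Irreducibility margin) For nonzero $f\in\mathcal P_k$, let*
$$\kappa=\kappa(f)=\inf\big\{\|f-gh\|/\|f\| : g\in\mathcal P_j,\ h\in\mathcal P_{k-j},\ 1\le j<k\big\}.$$

These products form a closed set. Hence $\kappa>0$ exactly when $f$ has degree $k$ and is irreducible over $\mathbb R$.

### 3.2 Objective Construction

Let $\hat{\mathbb E}$ and $\hat P$ denote averages over all $n$ examples. The polynomials that accept every labeled example and have bounded empirical norm form the convex set
$$\mathcal C_j=\{q\in\mathcal P_j:\ \hat{\mathbb E}q^2\le1,\ \ q(\mathbf x_i)\ge0\text{ whenever }s_i=1\}.$$

Let $\psi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Its derivative is $6$-Lipschitz and takes values in $[0,3/2]$. With $\tau=n^{-\beta/16}$, we consider
$$\max_{q\in\mathcal C_k}\ J(q)=\hat{\mathbb E}\,\psi(-q/\tau).\tag{1}$$
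This objective is not concave. We measure stationarity by the largest feasible directional derivative,
$$\mathrm{Gap}(q)=\max_{r\in\mathcal C_k}\ \tau^{-1}\hat{\mathbb E}\big[\psi'(-q/\tau)(q-r)\big].\tag{2}$$

### 3.3 Parameter Learning

For weights $w$ in $[0,3/2]$, let $\mathrm{Solve}(j,w)$ return a point $r\in\mathcal C_j$ that minimizes $\hat{\mathbb E}[wr]$ to within $\tau^2$. When $n\ge\dim\mathcal P_j$, the quantity $(\hat{\mathbb E}q^2)^{1/2}$ is almost surely a norm. In this norm, $\mathcal C_j$ lies in the unit ball and contains the ball of radius $1/(2\sqrt n)$ around the constant $1/2$. The ellipsoid method therefore implements Solve with $\mathrm{poly}(n)$ arithmetic operations.

**Algorithm 1** Learning a polynomial classifier under unknown labeling bias.

```
Input: the PU sample; degrees k ≤ K; the exponent β.
# Initialization from reliable negatives
Q ← Solve(K, 1);  q ← Solve(k, 1{Q < 0});
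if q = 0 then return q;
# Frank–Wolfe ascent on (1)
loop
    q ← q / (Ê q²)^(1/2);
    w ← ψ'(−q/τ);  r ← Solve(k, w);
    if Ê[w(q − r)] ≤ τ² then return q;
    q ← q + (τ³/24)(r − q);
end loop
```

The algorithm needs no knowledge of $\pi$, $c$, $\kappa$ or the feature density.

## 4 Model Interpretation

The LBE log-likelihood [1, Eq. (19)] is
$$\sum_i s_i\log(\eta_ih_i)+(1-s_i)\log(1-\eta_ih_i).$$
Take the hard classifier $h_i=\mathbb 1\{q(\mathbf x_i)\ge0\}$ and freeze $\eta_i$ at any $\eta_0\in(0,1)$. The likelihood is $-\infty$ if a labeled example is rejected. Otherwise it equals a constant plus $n\log\frac1{1-\eta_0}\cdot\hat P(q<0)$. Problem (1) is thus a smoothed LBE problem with a deliberately wrong labeling model. Three informal observations explain why it works.

1. Suppose that $q$ rejects only true negatives. Then $(1-t)q+tf$ rejects every point that $q$ rejects, for all $t\in[0,1]$. Moving towards $f$ never hurts, whatever the labeling bias is.
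2. This move gains mass at first order wherever the boundary $\{q=0\}$ passes through $\{f<0\}$. Ascent can stall only if the boundary of $q$ is empty or lies on the boundary of $f$.
3. Two polynomials that vanish on a common piece of hypersurface share a factor. If $f$ is irreducible, this forces $q$ to be a multiple of $f$, even when the negative region is disconnected.

The next section makes these observations quantitative.

## 5 Theoretical Analyses

The letter $C$ denotes a constant that may change between occurrences. It depends only on the degrees involved and on $\beta$, and never on $d$.

### 5.1 Absence of Spurious Stationary Points

We use two sets of existing results.

**Proposition 2.** *(Log-concave measures) Let $\mathbf x$ have a log-concave density $p$ on $\mathbb R^d$. There is an absolute constant $C_0$ for which the following hold.*

*(a) [26] For nonzero $g\in\mathcal P_j$, $P(|g|\le t\|g\|)\le C_jt^{1/j}$ for $t>0$, and $\|g\|_{L^r}\le C_{j,r}\|g\|$ for $1\le r<\infty$.*

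*(b) [27] For bounded continuously differentiable $u$, $\min_m\mathbb E|u-m|\le C_0(\mathbb E|\mathbf x|^2)^{1/2}\,\mathbb E|\nabla u|$.*

*(c) [28, Theorem 5.14] If $\mathbf x$ is isotropic (mean zero and identity covariance), then $p(\mathbf a)\ge e^{-C_0d}\sup p$ for $|\mathbf a|\le1/9$.*

**Proposition 3.** *(Łojasiewicz inequality, [29, Corollary 2.6.7]) Let $\Phi,\Psi$ be continuous semialgebraic functions on a compact semialgebraic set. If $\Psi$ vanishes wherever $\Phi$ does, then $|\Psi|\le B|\Phi|^\theta$ for some $B>0$ and $\theta\in(0,1]$.*

Let $\|g\|_*$ be the largest absolute coefficient of $g$. For forms (homogeneous polynomials) $F,G$ of degree $k$, let $\mathrm{Res}(\mathbf a,\mathbf b)$ be the Sylvester determinant of the binary forms $F(t_1\mathbf a+t_2\mathbf b)$ and $G(t_1\mathbf a+t_2\mathbf b)$. It is a polynomial of degree at most $2k^2$ in $(\mathbf a,\mathbf b)$, and it vanishes exactly when the binary forms share a nontrivial complex zero. Replacing $(\mathbf a,\mathbf b)$ by $(\mathbf a,\mathbf b)M$ multiplies it by $(\det M)^{k^2}$.

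Applied directly, Proposition 3 would give exponents that depend on the dimension. The first lemma removes this dependence.

**Lemma 4.** *(Dimension-free coprimality) Let $F,G$ be real forms of degree $k$ in any number of variables, with $\|F\|_*=\|G\|_*=1$, and let $0<\nu\le1/2$. Suppose that $\|F-gh\|_*\ge\nu$ for all real forms $g,h$ of positive degrees summing to $k$, and that $\|G-\lambda F\|_*\ge\nu$ for all $\lambda\in\mathbb R$. Then $|\mathrm{Res}(\mathbf a,\mathbf b)|\ge\nu^{C}$ for some $\mathbf a,\mathbf b$ in the Euclidean unit ball, where $C=C(k)$.*

The second lemma says that the boundary of a wrong classifier must visibly leave the true boundary.

**Lemma 5.** *(Separation of boundaries) There is $C_1=C_1(k)$ with the following property. Let $q\in\mathcal P_k$ with $\|q\|=1$, and let $L\ge2d$. Suppose that $\kappa$, $\|q-f\|$, $\|q+f\|$, $P(q<0)$ and $P(q\ge0)$ are all at least $1/L$. Then, with $\xi=L^{-C_1}$,*
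$$\mathbb E\big[\psi'(-q/t)\,\mathbb 1\{|f|\ge\xi\}\big]\ge\xi t\qquad\text{for all }0<t\le\xi.$$

The third lemma controls sampling error. It is the only place where (A3) is used quantitatively.

**Lemma 6.** *Let $K\ge k$ and $n\ge(2d/(c\delta))^{C}$ with $C=C(K,\beta)$. Then $\tau\le1/2$, and with probability at least $1-\delta$:*

*(a) $|\hat{\mathbb E}[gh]-\mathbb E[gh]|\le\tau^3\|g\|\|h\|$ for all $g,h\in\mathcal P_K$;*

*(b) $|\hat P(B)-P(B)|\le\tau^3$ for every intersection $B$ of at most three sets $\{g<0\}$ or $\{g\le0\}$ with $g\in\mathcal P_K$;*

*(c) both $P(q<0\le f)$ and $\hat P(q<0\le f)$ are at most $\tau^3$ for every $q\in\mathcal C_K$.*

Section 7 proves these lemmas. Together they give our main structural result.

**Theorem 7.** *(No spurious stationary points) Assume (A1)–(A3) and $\kappa>0$. Let $\epsilon,\delta,\rho\in(0,1)$ and $\Lambda=2d/(c\kappa\rho\epsilon\delta)$. There is $C=C(k,\beta)$ such that, if $n\ge\Lambda^C$, then with probability at least $1-\delta$ every $q\in\mathcal C_k$ satisfying*
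$$\hat{\mathbb E}q^2=1,\qquad J(q)\ge\rho,\qquad \mathrm{Gap}(q)\le2\tau$$
*has $\mathrm{err}(q)\le\epsilon$.*

*Proof.* Work on the event of Lemma 6 with $K=k$. By enlarging the exponent in $n\ge\Lambda^C$, we may make $\tau$ smaller than any fixed power of $1/\Lambda$. Part (a) gives $f/2\in\mathcal C_k$ and $1/2\le\|q\|\le2$.

Suppose that $\mathrm{err}(q)>\epsilon$. Since $\hat P(q<0)\ge J(q)\ge\rho$, parts (b) and (c) give
$$P(q\ge0>f)\ge\epsilon/2,\qquad P(q<0,\ f<0)\ge\rho/2.$$
Put $\bar q=q/\|q\|$. On the first event $|\bar q-f|\ge|f|$, and on the second $|\bar q+f|\ge|f|$. By Proposition 2(a), $|f|\ge\Lambda^{-C}$ on at least half of each event. Hence $\|\bar q\pm f\|\ge\Lambda^{-C}$.

Apply Lemma 5 to $\bar q$ with $L=\Lambda^C$ and $t=\tau/\|q\|$. We obtain $\xi=\Lambda^{-C}$, independent of $n$ and $q$, such that $w=\psi'(-q/\tau)$ satisfies
$$\mathbb E[w\,\mathbb 1\{|f|\ge\xi\}]\ge\xi\tau/2$$
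once $4\tau\le\xi$. The weight $w$ is at most $3/2$ and vanishes unless $-\tau<q<0$. Its superlevel sets have the form $\{a<q<b\}$. We remove the region $f\ge\xi$ by part (c), and integrate part (b) over the levels of $w$, to get
$$\hat{\mathbb E}[w\,\mathbb 1\{f\le-\xi\}]\ge\xi\tau/2-3\tau^3\ge\xi\tau/4.\tag{3}$$

Now take $r=f/2$ in (2), and split $\hat{\mathbb E}[w(q-f/2)]$ according to the value of $f$. Wherever $w>0$:

- If $f\le-\xi$, then $q-f/2\ge\xi/4$. By (3), this part contributes at least $\xi^2\tau/16$.
- If $-\xi<f\le-2\tau$, then $q-f/2\ge0$.
- If $-2\tau<f<0$, then $q-f/2\ge-\tau$. This set has empirical mass at most $C\tau^{1/k}$.
- The part with $f\ge0$ contributes at least $-3\tau^{3/2}$, by Cauchy–Schwarz and part (c).

Therefore
$$\mathrm{Gap}(q)\ge\xi^2/16-C\tau^{1/k}-3\tau^{1/2}>2\tau$$
when $n\ge\Lambda^C$ with $C$ large enough. This is a contradiction. □

### 5.2 Running Time and Generalization Error

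It remains to find a starting point with a non-negligible objective value.

**Definition 8.** *For $K\ge k$ and $\gamma>0$, a $(K,\gamma)$-seed is a polynomial $Q^*\in\mathcal P_K$ with $\|Q^*\|=1$, $Q^*\ge0$ on $\{f\ge0\}$, and $\mathbb EQ^*\le-\gamma$.*

The seed only has to exist. It is not given to the algorithm.

**Theorem 9.** *(Guarantee for Algorithm 1) Assume (A1)–(A3), $\kappa>0$, and that a $(K,\gamma)$-seed exists. There is $C=C(k,K,\beta)$ such that, for $\epsilon,\delta\in(0,1)$ and*
$$n\ge\Big(\frac{2d}{c\,\gamma\,\kappa\,\epsilon\,\delta}\Big)^{C},$$
*Algorithm 1 calls Solve at most $48n^{1/4}+3$ times, and its output has $\mathrm{err}(q)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Normalization multiplies $q$ by a factor of at least one, so it does not decrease $J$. An update with step $\lambda=\tau^3/24$ has directional derivative above $\tau$, and $\hat{\mathbb E}(r-q)^2\le4$. As $\psi'$ is $6$-Lipschitz, the update increases $J$ by at least
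$$\lambda\tau-12\lambda^2/\tau^2=\tau^4/48.$$
Since $0\le J\le1$, there are at most $48\tau^{-4}\le48n^{1/4}$ updates. When the loop stops, $\mathrm{Gap}(q)\le2\tau$.

For the initialization, use Lemma 6 with failure probability $\delta/2$. We have $Q^*/2\in\mathcal C_K$, so
$$\hat{\mathbb E}Q\le-\gamma/2+\tau^3+\tau^2\le-\gamma/4.$$
By Cauchy–Schwarz, the set $A=\{Q<0\}$ has $\hat P(A)\ge\gamma^2/16$. Choose $\xi_0=(\gamma/2)^C$ so that $P(|f|\le\xi_0)\le\gamma^2/64$. Lemma 6(b) and (c) then give $\hat P(A\cap\{f<-\xi_0\})\ge\gamma^2/32$, and hence
$$\hat{\mathbb E}[\mathbb 1_Af/2]\le-\xi_0\gamma^2/64+\tau^{3/2}.$$
Since $f/2\in\mathcal C_k$, the initial point $q_0$ satisfies $\hat{\mathbb E}[\mathbb 1_Aq_0]\le-\gamma_1$, where $\gamma_1=\xi_0\gamma^2/128$. Cauchy–Schwarz now gives $\gamma_1\le\tau+\hat P(q_0\le-\tau)^{1/2}$, so $J(q_0)\ge\gamma_1^2/4$. Theorem 7 with $\rho=\gamma_1^2/4$ and failure probability $\delta/2$ finishes the proof. □

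If the average score satisfies $\mathbb Ef\le-\gamma$, then $f$ itself is a $(k,\gamma)$-seed. Seeds also exist under conditions on the prior alone.

**Lemma 10.** *(a) There are constants $\pi_k,\gamma_k>0$ such that $\pi\le\pi_k$ implies that $f$ is a $(k,\gamma_k)$-seed. (b) If the features are Gaussian and $\pi\le1-\alpha$ with $\alpha>0$, there is a $(K,\gamma)$-seed with $K$ and $\gamma$ depending only on $k$ and $\alpha$.*

**Corollary 11.** *(Polynomial-time learning) Fix $k$ and $\beta$, and assume (A1)–(A3) and $\kappa>0$. Suppose that either $\pi\le\pi_k$, or the features are Gaussian with unknown parameters and $\pi\le1-\alpha$ for a fixed $\alpha>0$. Then Algorithm 1, with $K$ as in Lemma 10, attains error $\epsilon$ with probability at least $1-\delta$. Its sample size and number of arithmetic operations are polynomial in $d,1/\epsilon,1/\delta,1/c$ and $1/\kappa$.*

A very small margin $\kappa$ is exceptional, as the next result shows.

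**Theorem 12.** *(Perturbed boundaries) Assume (A1) and $d\ge2$. Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $\mathcal P_k$, let $f_0\in\mathcal P_k$ have norm one, and let $\sigma,\delta\in(0,1)$. Put $f=f_0+\sigma D^{-1/2}\sum_i\zeta_i\phi_i$ with independent standard normal $\zeta_i$. Then $\kappa(f)\ge(\sigma\delta/(2d))^{C(k)}$ with probability at least $1-\delta$.*

Thus, when the perturbed classifier meets the other conditions of Corollary 11, $1/\sigma$ can replace $1/\kappa$. The labeling bias may be chosen after the perturbation.

### 5.3 Necessity of the Conditions

A statistical query algorithm [30] with tolerance $t$ submits functions $\phi(\mathbf x,s)\in[-1,1]$ and receives $\mathbb E\phi$ up to an adversarial error of at most $t$. It may output any classifier.

**Theorem 13.** *(Lower bounds) Fix an integer $A\ge1$ and $\pi_0>0$. There is $\epsilon>0$ such that, for all large $d$, there are two families of problems with $\mathbf x\sim N(0,I_d)$ and $\eta\in[1/2,1]$:*

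*(a) one in which $f$ is a reducible cubic and $\pi\le\pi_0$;*

*(b) one in which $f$ is a quadratic with $\kappa\ge1/6$.*

*For each family, any statistical query algorithm with tolerance $d^{-A}$ that attains error $\epsilon$ with probability at least $2/3$ on every member needs more than $e^{\sqrt d/9}$ queries.*

Since $A$ is arbitrary and $\epsilon$ does not depend on $d$, neither condition in Corollary 11 can be removed in this model. Both families of classifiers are efficiently learnable when $\eta$ is a known constant [9], so the hardness comes from the labeling bias. Lemma 10 and Theorems 12 and 13 are proved in Section 7.

## 6 Conclusion

We studied instance-dependent PU learning with log-concave features and noise-free polynomial boundaries of fixed degree. There are three conclusions.

- **Labeling bias.** Under (A3), the classifier can be recovered without modeling or estimating $\eta$.
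- **Optimization.** For an irreducible boundary, smoothed likelihood ascent succeeds at a cost polynomial in $1/\kappa$ and the other parameters. This requires a seed, which exists for rare positives, or for Gaussian features with any fixed prior below one.
- **Limits.** Without irreducibility, or without a bound on the prior, a bounded bias can hide part of the boundary from statistical query algorithms.

Natural next questions are to find practical exponents, to treat reducible quadratics, and to extend Theorem 7 to networks with trained hidden layers.

## 7 Appendix

### 7.1 Proof of Lemma 4

We find a set of at most $k^2+k$ variables on which $F$ and $G$ are already far from sharing a factor. Every use of Proposition 3 involves at most this many variables, so all constants depend only on $k$.

For a set $S$ of variables, let $F_S$ be obtained by setting the other variables to zero. This operation preserves products and does not increase $\|\cdot\|_*$. In boundedly many variables, compactness gives
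$$\|g\|_*\|h\|_*\le C\|gh\|_*.\tag{4}$$

Let $Z_j$ be the set of pairs $(gh,gl)$ of degree-$k$ forms in the variables under consideration, where $g$ is a real form of some degree between $j$ and $k$. This set is semialgebraic, and it is closed by (4). Let $\delta_j(S)\le1$ be the distance from $(F_S,G_S)$ to $Z_j$ in the largest-coefficient norm. It is nondecreasing in $S$. We construct sets $S_k\subseteq\dots\subseteq S_1$ with
$$|S_j|\le2k+k(k-j),\qquad\delta_j(S_j)\ge\nu^C.\tag{5}$$

**The case $j=k$.** Choose a monomial $\mu$ whose coefficient satisfies $|F_\mu|=1$. The hypothesis with $\lambda=G_\mu/F_\mu$ gives another monomial $\mu'$ with $|F_\mu G_{\mu'}-F_{\mu'}G_\mu|\ge\nu$. Let $S_k$ consist of the variables in $\mu$ and $\mu'$, so that $2\le|S_k|\le2k$. This minor vanishes on $Z_k$. Changing the coefficients by at most $e\le1$ changes it by at most $6e$. Hence $\delta_k(S_k)\ge\nu/6$.

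By equivalence of norms, we can also fix a point $\mathbf z$ supported on $S_k$, with coordinates in $[-1,1]$, such that $|F(\mathbf z)|\ge1/C$.

**From $j+1$ to $j$, where $1\le j<k$.** Write $S=S_{j+1}$ and $\Delta=\delta_{j+1}(S)$. Let
$$e=\max_T\delta_j(S\cup T),$$
where $T$ ranges over sets of at most $k$ variables outside $S$. It suffices to prove $e\ge\nu^C$. We may therefore assume that $e\le\Delta/2$ and that $e$ is below a small constant depending on $k$.

For each $T$, choose a pair $(g_Th_T,g_Tl_T)\in Z_j$ within $e$ of $(F_{S\cup T},G_{S\cup T})$. It lies at distance at least $\Delta/2$ from $Z_{j+1}$, so $g_T$ has degree exactly $j$. Since $e$ is small, $|g_T(\mathbf z)h_T(\mathbf z)|\ge1/C$, and we rescale the factors so that $g_T(\mathbf z)=1$. Then $\|g_T\|_*$ and $\|h_T\|_*$ are bounded below. By (4), the coefficients of $g_T,h_T,l_T$ are all bounded by a constant $B=B(k)$.

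We next show that such factorizations are nearly unique. Consider the compact set of tuples $(\mathbf z,g,h,l,g',h',l')$ with the above degrees, coefficients bounded by $B$, $\mathbf z$ in the unit cube, and $g(\mathbf z)=g'(\mathbf z)=1$. Define
$$\Phi=\|gh-g'h'\|_*+\|gl-g'l'\|_*,$$
$$\Psi=\mathrm{dist}\big((gh,gl),Z_{j+1}\big)\,\big(\|g-g'\|_*+\|h-h'\|_*\big).$$
Suppose that $\Phi=0$ and the distance is positive. Then $g$ and $g'$ are both greatest common divisors of $gh$ and $gl$. The normalization forces $g=g'$, and hence $h=h'$. Thus $\Phi=0$ implies $\Psi=0$, and Proposition 3 gives $\Psi\le C\Phi^\theta$ with $\theta=\theta(k)$.

For $T'\subseteq T$, apply this bound to the factorization chosen for $T'$ and the restriction of the one chosen for $T$. Here $\Phi\le4e$, so
$$\|(g_T)_{S\cup T'}-g_{T'}\|_*+\|(h_T)_{S\cup T'}-h_{T'}\|_*\le Ce^\theta/\Delta.\tag{6}$$

We now glue the local factors into forms $g^\circ,h^\circ$ of degrees $j$ and $k-j$ in all the variables. If $T'$ is the set of variables of a monomial that lie outside $S$, give that monomial its coefficient in $g_{T'}$, respectively $h_{T'}$. By (6), the restrictions of $g^\circ,h^\circ$ to any $S\cup T$ are within $Ce^\theta/\Delta$ of $g_T,h_T$. All these coefficients are bounded by $B$, and every monomial of degree $k$ is supported on some $S\cup T$. Consequently
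$$\nu\le\|F-g^\circ h^\circ\|_*\le e+Ce^\theta/\Delta.$$
Since $\Delta\ge\nu^C$, this gives $e\ge\nu^C$. Taking $S_j=S\cup T$ for a maximizing $T$ proves (5).

**Conclusion.** For pairs of forms in the variables $S_1$ with coefficients in $[-1,1]$, consider the function $\max_{|\mathbf a|,|\mathbf b|\le1}|\mathrm{Res}(\mathbf a,\mathbf b)|$. A pair outside $Z_1$ is coprime over $\mathbb R$, and hence over $\mathbb C$. Its common projective zero set is empty or has codimension at least two, so some complex line avoids it. Thus Res is a nonzero polynomial and the maximum is positive. By Proposition 3, the distance to $Z_1$ is at most a constant times a fixed positive power of this maximum. Combining this with (5) for $j=1$ proves the lemma. □

### 7.2 Proof of Lemma 5

The statement is invariant under invertible affine maps, so we take $\mathbf x$ to be isotropic. We need one auxiliary result.

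**Lemma 14.** *Let $\mathbf x$ be isotropic and log-concave with law $P$, and let $g\in\mathcal P_j$.*

*(a) If $\mathbf a$ is independent of $\mathbf x$, $|\mathbf a|\le1/9$ and $0<\lambda\le1/2$, then the law of $(1-\lambda)\mathbf x+\lambda\mathbf a$ is at most $e^{(C_0+2)d\lambda}P$.*

*(b) On any axis-parallel cube with center $\mathbf z$ and half-side $r\le1$, the root mean square of $g$ is at least $\big(r/(2d(1+|\mathbf z|))\big)^C\|g\|_*$.*

*(c) $(2d)^{-C}\|g\|_*\le\|g\|\le(2d)^C\|g\|_*$.*

*Proof.* For (a), log-concavity and Proposition 2(c) give $p((1-\lambda)\mathbf x+\lambda\mathbf a)\ge e^{-C_0d\lambda}p(\mathbf x)$. The change of variables contributes $(1-\lambda)^{-d}\le e^{2d\lambda}$.

For (b), expand $g$ in the orthonormal Legendre basis of the cube. There are at most $(d+1)^j$ terms, and each basis function has monomial coefficients at most $C((1+|\mathbf z|)/r)^j$.

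The upper bound in (c) follows from Hölder's inequality and Proposition 2(a). For the lower bound, use (a) with $\lambda=1/(2d)$ and $\mathbf a$ uniform on $[-1/(9d),1/(9d)]^d$. By Markov's inequality, some $\mathbf x$ with $|\mathbf x|^2\le4d$ satisfies $\mathbb E_{\mathbf a}\,g((1-\lambda)\mathbf x+\lambda\mathbf a)^2\le C\|g\|^2$. Now apply (b). □

**Step 1: good directions.** Homogenize $f$ and $q$ to forms of degree $k$ on $\mathbb R^{d+1}$. We have
$$\min_\lambda\|q-\lambda f\|=\tfrac12\|q-f\|\|q+f\|\ge1/(2L^2).$$
By Lemma 14(c), the rescaled forms satisfy the hypotheses of Lemma 4 with $\nu=L^{-C}$. Hence $|\mathrm{Res}(\mathbf a,\mathbf b)|\ge L^{-C}$ for some $\mathbf a,\mathbf b$ in the unit ball. Multiplying $(\mathbf a,\mathbf b)$ by a $2\times2$ rotation makes the homogenizing coordinate of $\mathbf b$ zero. This preserves Res and keeps both norms at most $\sqrt2$. Since Res is homogeneous in $\mathbf a$, it follows that
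$$R(\mathbf x,\mathbf v)=\mathrm{Res}\big((1,\mathbf x),(0,\mathbf v)\big)$$
satisfies $\|R\|_*\ge L^{-C}$. The transformation rule for Res also shows that $R(\cdot,\mathbf v)$ is constant on lines parallel to $\mathbf v$.

Viewed as a polynomial in $\mathbf x$, $R$ has a coefficient that is a polynomial in $\mathbf v$ of $\|\cdot\|_*$-norm at least $L^{-C}$. Apply Lemma 14(b) to it on the cubes of half-side $1/(2d)$ around the standard basis vectors $\mathbf e_i$, and then apply Lemma 14(c). We obtain $\mathbf v_1,\dots,\mathbf v_d$ with
$$|\mathbf v_i-\mathbf e_i|\le1/(2\sqrt d),\qquad\|R(\cdot,\mathbf v_i)\|\ge L^{-C}.\tag{7}$$
The matrix with rows $\mathbf v_i$ is within $1/2$ of the identity in operator norm. Thus $|\nabla u|\le2\sum_i|\partial_{\mathbf v_i}u|$ for every differentiable $u$.

**Step 2: one direction crosses the boundary of $q$.** Define $\lambda$ by $e^{(C_0+2)d\lambda}=1+1/(4L)$, and put $r=\lambda/(18d)\ge L^{-C}$. Let $\tilde P$ be the law of
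$$\tilde{\mathbf x}=(1-\lambda)\mathbf x+\sum_iT_i\mathbf v_i,$$
where the $T_i$ are uniform on $[-r,r]$ and independent of each other and of $\mathbf x$. This law is log-concave, and Lemma 14(a) gives $\tilde P\le(1+1/(4L))P$. In particular, $\tilde P\le2P$ and $\tilde P(B)\ge P(B)-1/(4L)$ for every event $B$.

Let $u=\psi(-q/t)$. For $t\le L^{-C}$, Proposition 2(a) gives $P(q\le-t)\ge1/(2L)$. So both $\{u=1\}$ and $\{u=0\}$ have $\tilde P$-mass at least $1/(4L)$. By Proposition 2(b), some $\mathbf v=\mathbf v_i$ satisfies
$$\tilde{\mathbb E}|\partial_{\mathbf v}u|\ge b,\qquad b=L^{-C}.\tag{8}$$

**Step 3: removing bad lines.** On any line, $q$ has at most $k$ monotone pieces, so $u$ has total variation at most $k$. Conditionally on $\mathbf x$ and the $T_j$ with $j\ne i$, the expectation of $|\partial_{\mathbf v}u(\tilde{\mathbf x})|$ is therefore at most $k/(2r)$.

The event
$$\mathcal B=\{|R(\tilde{\mathbf x},\mathbf v)|\le\zeta\}\cup\{|\mathbf x|>M\}$$
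does not depend on $T_i$. By (7), Proposition 2(a) and Markov's inequality, we can choose $\zeta=L^{-C}$ and $M=L^C$, independently of $t$, so that $\mathcal B$ has probability at most $rb/k$. It then contributes at most $b/2$ to (8). As $|\tilde{\mathbf x}|\le|\mathbf x|+1$ and $\tilde P\le2P$,
$$\mathbb E\big[|\partial_{\mathbf v}u|\,\mathbb 1_\Omega\big]\ge b/4,\qquad\Omega=\{|R(\mathbf x,\mathbf v)|>\zeta,\ |\mathbf x|\le M+1\}.\tag{9}$$

**Step 4: the remaining crossings avoid the boundary of $f$.** One column of the Sylvester matrix contains only $f(\mathbf x)$, $q(\mathbf x)$ and zeros. On $\Omega$, all entries of the matrix are at most $L^C$ in absolute value. Expanding along that column gives
$$\zeta\le L^C(|f(\mathbf x)|+|q(\mathbf x)|)\quad\text{on }\Omega.$$
Wherever $\partial_{\mathbf v}u\ne0$ we have $|q|\le t$. So for $t$ below a suitable power of $1/L$, these points of $\Omega$ satisfy $|f|\ge L^{-C}$. On $\Omega$ we also have $|\partial_{\mathbf v}u|\le L^Ct^{-1}\psi'(-q/t)$. Substituting both facts into (9) and taking $C_1$ large enough proves Lemma 5. □

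### 7.3 Proof of Lemma 6

Let $D=\dim\mathcal P_K\le(d+1)^K$. By Proposition 2(a), the empirical Gram matrix of an orthonormal basis has expected squared Frobenius distance at most $CD^2/n$ from the identity. The sets in (b), together with the sets $\{g<0,\ s=1\}$, form a class of VC dimension $O(D)$. Markov's inequality and the VC law of large numbers [31] show that, with probability at least $1-\delta$, all these deviations are at most $\Delta=(2d/\delta)^Cn^{-1/2}$.

If $q\in\mathcal C_K$, then $\hat P(q<0,s=1)=0$, so $P(q<0,s=1)\le\Delta$. We may assume $\Delta\le c$. Using (A3) with $t=\sqrt{c\Delta}$,
$$P(q<0,\ y=1)\le(t/c)^\beta+\Delta/t\le2(\Delta/c)^{\beta/2}\le(2d/(c\delta))^C\tau^4.$$
The empirical probability exceeds this by at most $\Delta$. Since $n^{-1/2}\le\tau^8$, all three claims follow for $n$ as stated. □

### 7.4 Proof of Lemma 10

(a) Proposition 2(a) gives $\mathbb E|f|\ge b_k$ for some $b_k>0$. By Cauchy–Schwarz,
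$$\mathbb Ef=2\,\mathbb E\max(f,0)-\mathbb E|f|\le2\sqrt\pi-b_k.$$
Take $\pi_k=b_k^2/16$ and $\gamma_k=b_k/2$.

(b) We may assume $\mathbf x\sim N(0,I_d)$. Put $g=\max(-f,0)$. Proposition 2(a) gives $\mathbb E[fg^2]=-\mathbb Eg^3\le-b$ for some $b=b(k,\alpha)>0$.

Let $U_\rho$ be the Gaussian noise operator, and let $(\mathbf x,\mathbf x')$ be $\rho$-correlated standard Gaussian vectors. Then
$$\|U_\rho g-g\|_{L^4}\le\|f(\mathbf x')-f(\mathbf x)\|_{L^4}\le C(1-\rho^k)^{1/2}.$$
By Hölder's inequality, we can fix $\rho=\rho(k,\alpha)\in(0,1)$ with $\mathbb E[f(U_\rho g)^2]\le-b/2$.

Let $h$ be the Hermite truncation of $U_\rho g$ to degree $m$, and put $p=1+1/\rho>2$. Gaussian hypercontractivity [32] states that $\|U_{\sqrt\rho}\,\phi\|_{L^p}\le\|\phi\|$ for all square-integrable $\phi$. Since $U_\rho=U_{\sqrt\rho}U_{\sqrt\rho}$, both $h$ and $U_\rho g$ have $L^p$ norm at most one, and $\|h-U_\rho g\|_{L^p}\le\rho^{m/2}$. Hence
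$$\big|\mathbb E[f(h^2-(U_\rho g)^2)]\big|\le2\rho^{m/2}\|f\|_{L^{p/(p-2)}}\le b/4$$
for some $m=m(k,\alpha)$. The polynomial $fh^2$ is nonnegative on $\{f\ge0\}$, has degree at most $k+2m$, and has mean at most $-b/4$. Its norm is bounded in terms of $k$ and $m$ by Proposition 2(a). Normalizing it gives the seed. □

### 7.5 Proof of Theorem 12

Take $\mathbf x$ to be isotropic. Let $\mathbf b(g)\in\mathbb R^m$, with $m=\binom{k+2}2$, list the coefficients of $g(x_1,x_2,0,\dots,0)$. Products of bivariate polynomials of degrees at most $j$ and $k-j$ form a semialgebraic set of dimension at most
$$\binom{j+2}2+\binom{k-j+2}2-1=m-j(k-j)<m.$$
So some nonzero polynomial $N$, depending only on $k$, vanishes at $\mathbf b(gh)$ for every product in Definition 1.

By Lemma 14(c), $\mathbf b(f)$ is Gaussian with mean of length at most $(2d)^C$ and covariance eigenvalues in $[\sigma^2(2d)^{-C},(2d)^C]$. In standardized variables, $N$ therefore has a coefficient of size at least $(\sigma/(2d))^C$. Lemma 14(c) and Proposition 2(a) give
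$$|N(\mathbf b(f))|\ge(\sigma\delta/(2d))^C$$
with probability at least $1-\delta/2$. By Markov's inequality, $\|f\|\le2/\sqrt\delta$ with probability at least $1-\delta/2$. Finally, $g\mapsto N(\mathbf b(g))$ is $(2d/\delta)^C$-Lipschitz on the ball $\|g\|\le1+2/\sqrt\delta$ and vanishes on all the products. The bound on $\kappa(f)$ follows. □

### 7.6 Proof of Theorem 13

**Classifiers.** For a unit vector $\mathbf w\perp\mathbf e_1$, a number $a\ge1$ and a radius $r\le1/2$, define
$$g_{\mathbf w}(\mathbf x)=(x_1-a-1)^2+(\mathbf w^\top\mathbf x)^2-r^2,\qquad D_{\mathbf w}=\{g_{\mathbf w}<0\}.$$
For family (a), choose $a$ with $P(x_1\ge a)\le\pi_0$, and take $f\propto(x_1-a)g_{\mathbf w}$ and $H=\{x_1\ge a\}$. For family (b), take $a=1$, $f\propto g_{\mathbf w}$ and $H=\mathbb R^d$. In both cases the positive region is $H\setminus D_{\mathbf w}$.

We check the margin in family (b). The quadratic part of $g_{\mathbf w}$ has two eigenvalues equal to one, whereas that of a product of affine functions has at most one positive eigenvalue. Their difference thus has operator norm at least one. A quadratic with symmetric quadratic part $B$ has squared Gaussian norm at least $2\|B\|_{\mathrm F}^2$. Since $\|g_{\mathbf w}\|^2\le56$, we get $\kappa\ge\sqrt{2/56}>1/6$.

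**Labeling bias.** Let $m=8A+4$. Define $b(x_1,z)=-1$ on the disc $(x_1-a-1)^2+z^2<r^2$. For $z\in[1,2]$, let $b(x_1,\cdot)$ be a polynomial of degree below $m$, and set $b=0$ elsewhere. Choose the polynomial so that
$$\mathbb E_{z\sim N(0,1)}[b(x_1,z)z^j]=0\qquad(0\le j<m).\tag{10}$$
This linear system has a fixed invertible Gram matrix and right-hand sides of size at most $r$. So we can fix $r=r(m)$ such that $|b|\le1/3$ for $z\in[1,2]$. Note that $b=0$ when $|x_1-a-1|\ge r$.

Write $b_{\mathbf w}(\mathbf x)=b(x_1,\mathbf w^\top\mathbf x)$. Set $\eta=\frac34(1+b_{\mathbf w})$ on the positive region and $\eta=\frac34$ elsewhere. Then $\eta\in[1/2,1]$ and $P(s=1|\mathbf x)=\frac34(1+b_{\mathbf w})\mathbb 1_H$.

**Queries.** Let $P_0$ be the reference law with $P_0(s=1|\mathbf x)=\frac34\mathbb 1_H$. The likelihood ratio $\ell_{\mathbf w}$ with respect to $P_0$ equals $1+b_{\mathbf w}$ for $s=1$ and $1-3b_{\mathbf w}$ for $s=0$. By (10), the Hermite expansion of $b$ in $z$ has no terms of degree below $m$. Therefore
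$$\big|\mathbb E_0[(\ell_{\mathbf w}-1)(\ell_{\mathbf w'}-1)]\big|=3\,|\mathbb E[b_{\mathbf w}b_{\mathbf w'}]|\le3|\mathbf w^\top\mathbf w'|^m.$$

Two independent uniform unit vectors in $\mathbf e_1^\perp$ satisfy $|\mathbf w^\top\mathbf w'|>d^{-1/4}$ with probability at most $2e^{-(d-1)/(2\sqrt d)}$. By a union bound, there is a set $W$ of $\lfloor e^{\sqrt d/8}\rfloor$ such vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Each family is indexed by $W$.

Suppose that a query $\phi$ has $\mathbb E_{\mathbf w}\phi-\mathbb E_0\phi>d^{-A}$ for $N$ members of $W$. Summing over them and applying Cauchy–Schwarz gives
$$N^2d^{-2A}\le3N+3N^2d^{-2A-1}.$$
Hence $N\le6d^{2A}$ for $d\ge6$. The same holds for negative deviations. So $\mathbb E_0\phi$ is a valid answer for all but $12d^{2A}$ members of $W$.

**Error.** Let $\epsilon_0=P(D_{\mathbf w})>0$, which does not depend on $d$, and put $\epsilon=\epsilon_0/4$. Take distinct $\mathbf w,\mathbf w'\in W$ and $d\ge16$. Given $x_1$ and $\mathbf w^\top\mathbf x$, the variable $\mathbf w'^\top\mathbf x$ has density at most $1/2$. Thus $P(D_{\mathbf w}\cap D_{\mathbf w'})\le r\epsilon_0\le\epsilon_0/2$, and the two positive regions differ by mass at least $\epsilon_0$. Any one classifier is therefore $\epsilon$-accurate for at most one member of $W$.

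Fix the internal randomness of an algorithm that makes at most $e^{\sqrt d/9}$ queries, and let the oracle answer $\mathbb E_0\phi$ whenever this is valid. The transcript, and hence the output, is the same for all but $12d^{2A}e^{\sqrt d/9}$ members of $W$. The success probability on a uniformly random member is thus at most
$$\frac{12d^{2A}e^{\sqrt d/9}+1}{|W|},$$
which tends to zero as $d\to\infty$. □

## References

[1] C. Gong, Q. Wang, T. Liu, B. Han, J. You, J. Yang, and D. Tao, "Instance-dependent positive and unlabeled learning with labeling bias estimation," *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2022.

[2] J. Bekker and J. Davis, "Learning from positive and unlabeled data: a survey," *Machine Learning*, 2020.

[3] C. Elkan and K. Noto, "Learning classifiers from only positive and unlabeled data," in *KDD*, 2008.

[4] J. Bekker, P. Robberechts, and J. Davis, "Beyond the selected completely at random assumption for learning from positive and unlabeled data," in *ECML-PKDD*, 2019.

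[5] K. Furmańczyk, J. Mielniczuk, W. Rejchel, and P. Teisseyre, "Double logistic regression approach to biased positive-unlabeled data," in *ECAI*, 2023.

[6] S. Liu, C.-K. Yeh, X. Zhang, Q. Tian, and P. Li, "Positive and unlabeled data: Model, estimation, inference, and classification," arXiv:2407.09735.

[7] "Identifiable learning from positive and unlabeled data via a block additive density ratio model," arXiv:2612.47769.

[8] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for PU learning under selected at random assumption," arXiv:2201.06277.

[9] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, 1998.

[10] A. Kalai, V. Kanade, and Y. Mansour, "Reliable agnostic learning," *J. Computer and System Sciences*, 2012.

[11] I. Diakonikolas, T. Gouleakis, and C. Tzamos, "Distribution-independent PAC learning of halfspaces with Massart noise," in *NeurIPS*, 2019.

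[12] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning halfspaces with Massart noise under structured distributions," in *COLT*, 2020.

[13] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning general halfspaces with general Massart noise under the Gaussian distribution," in *STOC*, 2022.

[14] I. Diakonikolas, L. Ren, and N. Zarifis, "Reliable learning of halfspaces under Gaussian marginals," arXiv:2411.11238.

[15] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically learning halfspaces," *SIAM J. Computing*, 2008.

[16] D. Kane, "The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions," *Computational Complexity*, 2011.

[17] J. H. Lee, A. Mehrotra, and M. Zampetakis, "Smoothed analysis of learning from positive samples," in *STOC*, 2026.

[18] I. Diakonikolas, D. Kane, and A. Stewart, "Learning geometric concepts with nasty noise," in *STOC*, 2018.

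[19] B. Liu, W. S. Lee, P. S. Yu, and X. Li, "Partially supervised classification of text documents," in *ICML*, 2002.

[20] V. Kanade and J. Thaler, "Distribution-independent reliable learning," in *COLT*, 2014.

[21] S. Lacoste-Julien, "Convergence rate of Frank-Wolfe for non-convex objectives," arXiv:1607.00345.

[22] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," in *ICLR*, 2021.

[23] E. Kaltofen and J. May, "On approximate irreducibility of polynomials in several variables," in *ISSAC*, 2003.

[24] E. Kaltofen, "Effective Noether irreducibility forms and applications," *J. Computer and System Sciences*, 1995.

[25] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[26] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 2001.

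[27] S. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Annals of Probability*, 1999.

[28] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

[29] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[30] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[31] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[32] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
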